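\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pred}{\hat p}

\title{Binary Search under Drift:\\ What Is a Distributional Prediction Worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sorted array can be searched with about $H+\log\eta$ comparisons, where $H$ is the entropy of the target, given a predicted distribution within earth mover's distance $\eta$ of the true one. But an algorithm that searches repeatedly also sees its own past targets, and in the long run it needs a prediction only because the distribution changes. We ask how many comparisons the prediction then saves. Suppose that the distribution drifts by $\delta\ge1$ per search in earth mover's distance, so that knowing the previous distribution gives cost about $H+\log\delta$. We show that with \emph{no} prediction the optimal worst-case amortized cost is $2H+\log\delta$, up to an additive constant. The algorithm is deterministic and has no parameters, and its guarantee holds on every sequence of targets, against distributions chosen in hindsight. We also determine the trade-off between these two extremes, again up to an additive constant. For $m\le 2^H$, having $m$ samples from the previous distribution in each search saves $\log m$ comparisons, and so does having $m$ bits of arbitrary advice about the distributions.
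\end{abstract}

\section{Introduction}

An algorithm with predictions receives a hint about its input, and is judged by how its cost depends on the quality of the hint~\cite{LV,MV}. Searching a sorted array is the standard first example. Dinitz, Im, Lavastida, Moseley, Niaparast and Vassilvitskii~\cite{DIL} considered the case in which the target is drawn from an unknown distribution $p$ and the hint is another distribution $\pred$. Their algorithm makes $O(H(p)+\log\eta)$ comparisons in expectation, where $H(p)$ is the entropy and $\eta$ is the earth mover's distance (EMD) between $p$ and $\pred$. Dong~\cite{Dong} recently improved this to $H(p)+\log\eta+O(\log\log\eta)$, which has the optimal leading constants.

These results concern one search, for which the alternative to a prediction is to know nothing. An array is usually searched many times, however, and then the alternative is much better. If $p$ never changes, counting past targets already gives $H(p)+O(1)$ amortized comparisons~\cite{GILMN}, and a prediction has no lasting value. So predictions matter when the distribution moves. The experiments of~\cite{DIL} are of this kind: the prediction is built from an early part of a temporal data set, and its error reflects the changes that came later.

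Let us therefore suppose that the $t$-th target is drawn from $p_t$, and that consecutive distributions are at EMD $\delta$ on average. An oracle that reveals $p_{t-1}$ before search $t$ is a predictor with error $\delta$. Without the oracle we see just one sample from each distribution, and it is possible that no key is ever requested twice. Can we still do nearly as well? More precisely, \emph{how many comparisons is a distributional prediction worth, and how much of it do we need to see?}

\subsection{Our Results and Contributions}

We answer both questions up to an additive constant per search. Table~\ref{tab} shows the answer when each $p_t$ is uniform on $k$ keys. The upper bounds hold for arbitrary distributions.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Available in addition to past targets & Comparisons per search\\
\midrule
nothing & $2H+\log\delta$\\
$m\le k$ samples from $p_{t-1}$ & $2H+\log\delta-\log m$\\
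$b\le k$ bits of advice per search about $p_1,p_2,\dots$ & $2H+\log\delta-\log b$\\
$p_{t-1}$ itself & $H+\log\delta$\\
a distribution with error $\eta\ge\delta$ & $H+\min\{\log\eta,\ H+\log\delta\}$\\
\bottomrule
\end{tabular}
\caption{Optimal worst-case amortized cost for $H=\log k$ and drift $\delta\ge1$. For large arrays and long sequences, each entry is both an upper and a lower bound up to an additive absolute constant.}
\label{tab}
\end{table}

\paragraph{Reduction to prediction.} The obvious plan is to estimate $p_t$ from the past and pass the estimate to~\cite{DIL} or~\cite{Dong}. Section~\ref{sec:estimate} shows that the resulting guarantee can be vacuous. On $n$ keys, every estimate can have error $\Omega(n^{2/3})$ even when $H,\delta\le1$.

\paragraph{Main algorithm.} In Section~\ref{sec:alg} we give a deterministic algorithm that uses no prediction and finds the target $x_t$ at amortized cost
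\begin{equation}\label{eq:main}
\log\frac1{p_t(x_t)}+\log\Bigl(1+\frac{\delta}{p_t(x_t)}\Bigr)+10,
\end{equation}
apart from a one-time startup cost. In expectation this is at most $2H+\log(1+\delta)+10$. For comparison, the guarantee of~\cite{DIL} \emph{with} a prediction is $4H+8\log\eta+O(1)$. The bound~\eqref{eq:main} needs no probabilistic assumption: it holds for every sequence of targets, and for all sequences $(p_t)$ at once. It also shows that drift costs only $O(1)$ for targets of probability at least $\delta$.

The algorithm keeps a radius at every key. All radii grow at a steady rate, and a search halves the radius at its target. The radii form a Lipschitz function, which is exactly the kind of function whose mean is controlled by the EMD.

\paragraph{Lower bound.} Section~\ref{sec:lower} shows that the factor $2$ is necessary, even for randomized algorithms, independent targets, and distributions fixed in advance. If comparisons are two-way, the expectation of~\eqref{eq:main} is optimal up to an additive constant for \emph{every} list of probabilities.

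\paragraph{Predictions of limited size.} A single point is a poor substitute for a predicted distribution~\cite{DIL}. In Section~\ref{sec:limited} we determine how good a substitute $m$ sampled points are. Each doubling of $m$ saves one comparison, until $m$ reaches $2^H$ or the error of the predictor takes over. A sample takes $\log n$ bits to write down, but we show that $O(1)$ well-chosen bits can do its job, and that no encoding does better. The last row of Table~\ref{tab} gives a threshold: in the worst case, a predictor helps only if its error is below about $2^H\delta$.

\subsection{Other Related Work}

The closest prediction-free results come from self-adjusting data structures. Static optimality~\cite{ST} corresponds to $\delta=0$, and for that case Golin et al.~\cite{GILMN} achieve additive constant overhead. The dynamic finger theorem~\cite{Cole} covers $H=0$ up to a constant factor. Iacono's unified bound~\cite{Iacono,BCDI} charges a search the logarithm of its distance, in rank plus recency, to an earlier search. Cao, Qi and Wang~\cite{CQW} recently attained it with a binary search tree. We show that the unified bound implies cost $O(H+\log(2+\delta))$ under drift (Corollary~\ref{cor:bst}), a connection that we have not seen stated. Bounds up to a constant factor cannot answer our question, since the rows of Table~\ref{tab} are within a factor $2$ of each other. Our radii can be viewed as a damped form of Iacono's distance. The damping resembles replacing move-to-front by a rule that moves an item only part of the way~\cite{STlist}.

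On the prediction side, Dong~\cite{Dong} convolves $\pred$ with a heavy-tailed kernel, and we borrow his coupling inequality in Section~\ref{sec:limited}. His bound is for an individual search, whereas ours are amortized and involve the average error. Dinitz and Dong~\cite{DD} treat search in trees. Megow, Stein and Verschae~\cite{MSV} ask how many bits, quantiles or moments of one fixed distribution are needed for a given approximation ratio. The hard instances of~\cite{Dong,MSV} hide one key in each of several blocks, and ours are a moving version of these.

Learning under drift has a long history~\cite{HL}. Tracking bounds for the logarithmic loss usually measure change by the number of switches~\cite{GLL} or by a norm (see~\cite{ZWZJ}). In those terms, a distribution whose atoms all move by one position may have changed completely. Acharya and Mount~\cite{AM} maintain location distributions for moving objects in the evolving-data model, under a different model of motion and observation.

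\section{Preliminaries}

We identify the $n\ge2$ keys with their positions in $[n]$. In each round $t=1,\dots,T$ the algorithm must find a target $x_t\in[n]$, which it knows from then on. As in~\cite{DIL}, a comparison tells whether the target is smaller than, equal to, or larger than a chosen key. A \emph{two-way} comparison only tells whether it is larger. We write $C_t$ for the number of comparisons in round $t$, and other computation is free. Logarithms are in base $2$.

Let $W(p,p')$ denote the EMD, the minimum of $\E|x-y|$ over couplings of $x\sim p$ and $y\sim p'$. For distributions $p_1,\dots,p_T$ and predictions $\pred_1,\dots,\pred_T$, the \emph{entropy}, \emph{drift} and \emph{error} are
\[
H=\frac1T\sum_{t=1}^T H(p_t),\qquad
\delta=\frac1T\sum_{t=2}^T W(p_{t-1},p_t),\qquad
\eta=\frac1T\sum_{t=1}^T W(p_t,\pred_t).
\]
Our algorithms know none of these, nor $T$. If $T\ge n$, the predictions $\pred_t=p_{t-1}$ have error at most $\delta+1$, whatever $\pred_1$ is.

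In a \emph{stochastic instance} the distributions are fixed in advance and the targets $x_t\sim p_t$ are independent. An algorithm \emph{with $m$ samples} receives $m$ fresh independent draws from $\pred_t$ before round $t$. We write $m=0$ for no prediction, and $m=\infty$ for access to $\pred_t$ itself. The quantity that governs all these cases is
\[
\lambda_m(u)=\min\Bigl\{\frac\delta u,\ \eta+\frac{\delta}{mu}\Bigr\},
\qquad\text{with}\quad \lambda_0(u)=\frac\delta u,\quad \lambda_\infty(u)=\min\Bigl\{\frac\delta u,\eta\Bigr\}.
\]

A \emph{forecast} is a strictly positive distribution on $[n]$ computed before a search. We use three standard facts.
\begin{itemize}
\item \textbf{Bisection}~\cite{Knuth,Mehlhorn}. Repeatedly querying the median of a forecast $q$ on the remaining keys finds $x$ within $\log(1/q(x))+1$ comparisons. With two-way comparisons, $\log(1/q(x))+2$ suffice~\cite{GM}, so our upper bounds hold in that model with one more comparison per search.
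\item \textbf{Mixing}~\cite{CL}. Given forecasts $q_t^\theta$ for $\theta$ in a finite set $\Theta$, let $q_t$ be their average with weights proportional to $\prod_{s<t}q_s^\theta(x_s)$. Then $\prod_tq_t(x_t)=|\Theta|^{-1}\sum_\theta\prod_tq_t^\theta(x_t)$. Hence $\sum_t\log(1/q_t(x_t))\le\log|\Theta|+\sum_t\log(1/q^\theta_t(x_t))$ for every $\theta$.
\item \textbf{Transport.} Write $\langle p,r\rangle=\sum_xp(x)r(x)$. If $r$ is $1$-Lipschitz, that is, $|r(x)-r(y)|\le|x-y|$, then $|\langle p,r\rangle-\langle p',r\rangle|\le W(p,p')$.
\end{itemize}

\subsection{Predictions from Past Targets}\label{sec:estimate}

We first explain why we do not try to estimate $p_t$. Let $n$ be large, and split time into phases of $2w$ rounds, where $w=\lfloor n^{2/3}/10\rfloor$. Each phase has an independent random sign $\sigma$. In its $s$-th round, key $1$ has probability $\frac12+\sigma\min\{s,2w-s\}/n$ and key $n$ has the rest. The entropy and the drift are both at most $1$.

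The Kullback--Leibler divergence between the targets of a phase under the two signs is at most $20w^3/n^2\le1/50$ nats. By Pinsker's inequality, every guess of $\sigma$ during the phase is wrong with probability at least $0.45$. Yet in the middle half of the phase, the two candidates for $p_t$ are at EMD at least $w/2$. So any prediction computed from past targets has expected error $\Omega(n^{2/3})$. The guarantees of~\cite{DIL,Dong} then give only $O(\log n)$, on an instance where two comparisons suffice.

\section{Algorithm}\label{sec:alg}

The building block is a \emph{tracker} with a growth rate $g>0$, a width $\beta\ge1$, and an initial radius $R>0$. It stores a \emph{radius} for each key, initially $R$. Each step $s=1,2,\dots$ has two phases.
\begin{itemize}
\item \textbf{Growth.} Add $g$ to every radius, and call the result $r_s$. Output the forecast
\[
f_s(x)=\frac{w_s(x)}{Z_s},\qquad\text{where}\quad w_s(x)=\frac{g}{r_s(x)\,(r_s(x)+\beta)},\quad Z_s=\sum_xw_s(x).
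\]
\item \textbf{Halving.} Receive a nonempty interval $I_s\subseteq[n]$, and replace $r_s$ by
\[
r_s^-(x)=\min\Bigl\{r_s(x),\ \min_{y\in I_s}\bigl(\tfrac12r_s(y)+|x-y|\bigr)\Bigr\}.
\]
\end{itemize}
A minimum of $1$-Lipschitz functions is $1$-Lipschitz, so the radii always are. It follows that $r_s^-(x)=r_s(x)/2$ for $x\in I_s$.

Let $\Gamma=\{2^i/n:0\le i\le\lceil2\log n\rceil\}$. For each $\gamma\in\Gamma$, the search algorithm runs a tracker with $g=\gamma$, $\beta=1$ and $R=\sqrt{n\gamma}$. The tracker makes one step per round, with $I_t=\{x_t\}$. Let
\[
q_t^\gamma(x)=\frac{f_t(x)}2+\frac1{2n}.
\]
The algorithm mixes the forecasts $q_t^\gamma$ over $\Gamma$ and searches by bisection on the result.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
For every sequence of targets $x_1,\dots,x_T$ and every sequence of distributions $p_1,\dots,p_T$ with drift $\delta$, the algorithm satisfies $C_t\le\log n+2$ for all $t$, and
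\[
\sum_{t=1}^TC_t\le\sum_{t=1}^T\Bigl[\log\frac1{p_t(x_t)}+\log\Bigl(1+\frac\delta{p_t(x_t)}\Bigr)+10\Bigr]+2\min\bigl\{n,\sqrt{n/\delta}\bigr\}+\log(2\log n+2).
\]
In particular, on a stochastic instance with $T\ge n$, the expected cost per search is at most $2H+\log(1+\delta)+O(1)$.
\end{theorem}

Here is the intuition. An atom of mass $u$ is requested about once in $1/u$ rounds, and in that time it may move by $\delta/u$. With $\gamma\approx\delta$, its radius grows by about $\delta/u$ between halvings, and so it settles near $\delta/u$. When this exceeds $1$, the weight $\gamma/r^2\approx u^2/\delta$ spreads the mass $u$ over the $\delta/u$ keys where the atom might now be.

Two potential functions make this precise. The first shows that the weights are normalized on average. This is the reason for halving: resetting a radius to zero would raise this potential by an unbounded amount. Both lemmas concern an arbitrary run of $N$ steps of a tracker.

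\begin{lemma}\label{lem:weight}
$\displaystyle\sum_{s=1}^NZ_s\le\frac nR+\sum_{s=1}^N\Bigl(2+\frac{|I_s|}\beta\Bigr)$.
\end{lemma}
\begin{proof}
Let $\psi(r)=\beta^{-1}\ln(1+\beta/r)$. This function is convex and decreasing, with $0<\psi(r)\le1/r$ and $\psi'(r)=-1/(r(r+\beta))$. The potential $\Psi=\sum_x\psi(r(x))$ is positive and starts at most at $n/R$. By convexity $\psi(r_s(x)-g)-\psi(r_s(x))\ge w_s(x)$, so the growth phase lowers $\Psi$ by at least $Z_s$.

It remains to bound the increase in the halving phase. A key of $I_s$ with radius $r$ contributes
\[
\psi(r/2)-\psi(r)=\frac1\beta\ln\frac{r+2\beta}{r+\beta}\le\frac1\beta.
\]
Now let $x$ lie at distance $d\ge1$ beyond an endpoint of $I_s$, and let $\rho$ be the value of $r_s$ at that endpoint. By the Lipschitz property, $r_s(x)\le\rho+d$, and $\frac12r_s(y)+|x-y|\ge\rho/2+d$ for all $y\in I_s$. So $x$ contributes at most $\psi(\rho/2+d)-\psi(\rho+d)$. This expression decreases with $d$, by convexity. Each side of $I_s$ therefore contributes at most
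\[
\int_0^\infty\bigl(\psi(\rho/2+z)-\psi(\rho+z)\bigr)\,dz=\int_{\rho/2}^{\rho}\psi(z)\,dz\le\ln2<1.\qedhere
\]
\end{proof}

The second potential is the mean radius under the true distribution.

\begin{lemma}\label{lem:progress}
Let $\pi_1,\dots,\pi_N$ be any distributions, and let $\Delta_s=\langle\pi_s,r_s-r_s^-\rangle$. Then
\[
\Delta_s\ge\frac12\sum_{x\in I_s}\pi_s(x)r_s(x)\qquad\text{and}\qquad
\sum_{s=1}^N\Delta_s\le R+gN+\sum_{s=2}^NW(\pi_{s-1},\pi_s).
\]
\end{lemma}
\begin{proof}
The first claim holds because $r_s^-\le r_s$ everywhere and $r_s^-=r_s/2$ on $I_s$. For the second, let $\Phi_s=\langle\pi_s,r_s\rangle$, so that $\Phi_1=R+g$. Since $r_s^-$ is $1$-Lipschitz,
\[
\Phi_{s+1}=\langle\pi_{s+1},r_s^-\rangle+g\le\Phi_s-\Delta_s+W(\pi_s,\pi_{s+1})+g .
\]
Sum this over $s<N$ and use $\Delta_N\le\Phi_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every forecast $q_t^\gamma$ is at least $1/(2n)$ at every key, which gives $C_t\le\log n+2$. Let $\gamma$ be the smallest element of $\Gamma$ that is at least $\delta$; it exists because $\delta<n$. Then $\gamma\le\max\{1/n,2\delta\}$, so
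\begin{equation}\label{eq:gamma}
\frac\gamma u\le1+\frac{2\delta}u\qquad\text{for all }u\ge1/n.
\end{equation}
Put $S=\sqrt{n/\gamma}$. Note that $S=n/R=R/\gamma$ and $S\le\min\{n,\sqrt{n/\delta}\}$.

Consider the tracker for $\gamma$, and let $a_t=p_t(x_t)r_t(x_t)/\gamma$. Lemmas~\ref{lem:weight} and~\ref{lem:progress}, with $\pi_t=p_t$, give
\[
\sum_tZ_t\le S+3T\qquad\text{and}\qquad\sum_ta_t\le\frac2\gamma\sum_t\Delta_t\le2S+4T .
\]
Fix $t$ and write $u=p_t(x_t)$, which we may assume is positive. Substituting $r_t(x_t)=a_t\gamma/u$,
\[
\frac1{f_t(x_t)}=Z_t\,\frac{a_t}u\Bigl(1+\frac{a_t\gamma}u\Bigr)\le Z_t(1+a_t)^2\,\frac1u\Bigl(1+\frac\gamma u\Bigr).
\]
Let $E_t=\log(1+Z_t)+2\log(1+a_t)\ge0$. We claim that
\begin{equation}\label{eq:round}
\log\frac1{q_t^\gamma(x_t)}\le\log\frac1u+\log\Bigl(1+\frac\delta u\Bigr)+2+E_t .
\end{equation}
For $u\ge1/n$ this follows from $q_t^\gamma\ge f_t/2$ and~\eqref{eq:gamma}. For $u<1/n$ it follows from $q_t^\gamma\ge1/(2n)$. By Jensen's inequality,
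\begin{equation}\label{eq:overhead}
\sum_tE_t\le T\log(4+S/T)+2T\log(5+2S/T)\le7T+2S .
\end{equation}
Mixing adds $\log|\Gamma|\le\log(2\log n+2)$ in total, and bisection adds $1$ per round. This proves the main bound. The last statement follows from $1+\delta/u\le(1+\delta)/u$.
\end{proof}

The second copy of the entropy is paid only on distributions made of isolated atoms. The following refinement measures isolation by the radius that Mettu and Plaxton~\cite{MP} introduced for facility location, with $\delta$ in the role of the opening cost.

\begin{proposition}\label{prop:smooth}
In Theorem~\ref{thm:main}, suppose that $\delta\ge1/n$, and define $\sigma_t$ by $\sum_yp_t(y)\max\{\sigma_t-|x_t-y|,0\}=\delta$. Then
\[
\sum_tC_t\le\sum_t\log\frac{\sigma_t(\sigma_t+1)}{\delta}+O(T+n).
\]
In particular, a stochastic instance with $T\ge n$ in which each $p_t$ is uniform on an interval of $\ell\ge2\delta$ keys costs $\log\ell+O(1)$ per search.
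\end{proposition}

Lemma~\ref{lem:progress} also gives a bound in the model where the rotations that restructure a search tree must be paid for.

\begin{corollary}\label{cor:bst}
The online binary search tree of~\cite{CQW} serves any targets $x_1,\dots,x_T$ at total cost $O\bigl(n+\sum_t\log(1/p_t(x_t))+T\log(2+\delta)\bigr)$, for every sequence $(p_t)$ with drift $\delta$.
\end{corollary}

Both proofs are in Appendix~\ref{app}.

\subsection{Lower Bound}\label{sec:lower}

We prove one lower bound for all amounts of prediction. The case $m=0$ matches Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $\mu=(\mu_1,\dots,\mu_k)$ be positive probabilities, let $0<\delta\le\eta$, and let $m\in\{0,1,\dots,\infty\}$. Suppose that $n\ge\sum_i(1+\delta/\mu_i)$ and $T\ge\max_i1/\mu_i$. Consider any randomized algorithm with $m$ samples, and assume that $\mu$ is uniform or that comparisons are two-way. Then there is a stochastic instance with drift at most $\delta$ and error at most $\eta$, in which the nonzero probabilities of every $p_t$ are $\mu_1,\dots,\mu_k$, such that
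\[
\frac1T\sum_t\E C_t\ge H(\mu)+\sum_i\mu_i\log\bigl(1+\lambda_m(\mu_i)\bigr)-O(1).
\]
If $\eta=\delta$, the predictions in this instance are $\pred_t=p_{t-1}$.
\end{theorem}

Three-way comparisons can beat the entropy by more than a constant in general, but not on nearly uniform distributions.

\begin{lemma}\label{lem:three}
If the target has a distribution $\pi$ supported on at most $K$ keys, then every search strategy has expected cost at least $2H(\pi)-\log K-3$.
\end{lemma}
\begin{proof}
It suffices to consider deterministic strategies. Let $C(x)$ be the cost of $x$. At most $2^{c+1}$ keys can be identified within $c$ comparisons, so the $s$-th cheapest key satisfies $2^{-C(x)/2}\le\sqrt{2/s}$. Over the support of $\pi$ these terms sum to at most $\sqrt{8K}$. Gibbs' inequality gives $H(\pi)\le\frac12\E C+\frac12\log(8K)$.
\end{proof}

The hard instance must hide an atom's position even from an algorithm that has seen the atom quite recently. Otherwise we would lose a constant factor in the second term. We therefore move each atom on all scales at once.

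\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a random instance and bound the average cost over it, which suffices. Let
\[
D=\lfloor\eta/\delta\rfloor\ge1,\qquad\tau_i=\min\Bigl\{\frac1{\mu_i},\ \max\Bigl\{D,\frac1{m\mu_i}\Bigr\}\Bigr\}\in[1,T].
\]
Since $\eta\le2D\delta$, we have $\delta\tau_i\ge\lambda_m(\mu_i)/3$. Let $J_i$ be the largest integer with $4^{J_i}\le\max\{1,\delta\tau_i/6\}$. Then
\begin{equation}\label{eq:J}
2J_i\ge\log\bigl(1+\lambda_m(\mu_i)\bigr)-7 .
\end{equation}

\emph{The instance.} Atom $i$ has mass $\mu_i$ and lives in its own block of $4^{J_i}\le1+\delta/\mu_i$ consecutive keys. Write its offset in the block in base $4$, with digits $j=1,\dots,J_i$ starting from the most significant. Digit $j$ is redrawn, uniformly and independently, at every integer time divisible by
\[
L_{ij}=\lceil\tau_i2^{-j}\rceil\le\tau_i .
\]
This defines $p_t$ for all integers $t$. Set $\pred_t=p_{t-D}$.

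In any $T$ consecutive transitions, digit $j$ is redrawn at most $2T/L_{ij}\le2^{j+1}T/\tau_i$ times, and each time it moves the atom by at most $3\cdot4^{J_i-j}$. An atom with $J_i=0$ does not move, and any other atom moves in total by at most
\[
\frac{6T\,4^{J_i}}{\tau_i}\sum_{j\ge1}2^{-j}\le\delta T .
\]
So the drift is at most $\delta$. By the triangle inequality, the error is at most $D\delta\le\eta$.

\emph{What the algorithm knows.} Fix a round $t$. The algorithm's \emph{view} consists of its random bits, the earlier targets, and the samples or predictions received so far. Call a digit \emph{exposed} if its current draw is part of one of these targets, samples or predictions.

The current draw of digit $j$ of atom $i$ was made at time $t-L_{ij}+1$ or later. So it was in force for at most $L_{ij}-1\le\tau_i2^{-j}$ earlier targets, and one of them exposes it with probability at most $\mu_i\tau_i2^{-j}\le2^{-j}$. The predictions so far depend only on times up to $t-D$. If $\tau_i\le D$, they cannot expose the digit. Otherwise $m$ is finite and $m\mu_i\tau_i\le1$. At most $m(L_{ij}-1)$ samples then come from times when the draw was in force, and one of them exposes it with probability at most $2^{-j}$. Hence the number $e_i$ of exposed digits of atom $i$ satisfies $\E e_i\le2\sum_j2^{-j}\le2$.

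Which atoms occur as targets and samples is independent of the values of the digits. So, given the view, the unexposed digits are independent and uniform. The target then belongs to atom $i$ with probability $\mu_i$, and in that case it is uniform on $4^{J_i-e_i}$ keys. Therefore
\begin{equation}\label{eq:entropy}
H(x_t\mid\text{view})\ge H(\mu)+\sum_i\mu_i\,2J_i-4 .
\end{equation}

\emph{The cost.} With two-way comparisons, the answers form a prefix code, so $\E C_t\ge H(x_t\mid\text{view})$. If $\mu$ is uniform, all $J_i$ have a common value $J$, and the target lies in a set of $K=k4^J$ keys. Then~\eqref{eq:entropy} and Lemma~\ref{lem:three} give $\E C_t\ge\log K-11$. In both cases~\eqref{eq:J} completes the proof.
\end{proof}

\begin{corollary}
Let $\delta\ge1$, $n\ge k(1+k\delta)$ and $T\ge n$. Without predictions, the optimal worst-case expected cost per search, over stochastic instances with entropy at most $\log k$ and drift at most $\delta$, is $2\log k+\log\delta\pm O(1)$.
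\end{corollary}

\section{Predictions of Limited Size}\label{sec:limited}

We now show that Theorem~\ref{thm:lower} is tight for every $m$, and then replace samples by bits.

\subsection{Algorithm for Sampled Predictions}

Let $1\le m<\infty$, and let $y_{t,1},\dots,y_{t,m}$ be the samples for round $t$. We feed them to a tracker whose growth rate is divided by $m$. A sample may be misplaced, so we halve on a random interval around it. For each $\gamma\in\Gamma$ and each $\beta\in\{1,2,4,\dots,2^{\lceil\log n\rceil}\}$, run a tracker with $g=\gamma/m$, width $\beta$ and $R=\sqrt{n\gamma}$, as follows.
\begin{itemize}
\item \textbf{Tracking the samples.} Before round $t$, make $m$ steps, indexed $(t,1),\dots,(t,m)$, with
\[
I_{t,j}=\{x\in[n]:|x-y_{t,j}|\le\beta\xi_{t,j}\}.
\]
The $\xi_{t,j}$ are independent exponential variables of mean $1$. This tracker never sees the targets.
\item \textbf{Combining with the past.} With $q_t^\gamma$ as in Section~\ref{sec:alg}, let
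\[
q_t^{\gamma,\beta}=\frac12q_t^\gamma+\frac1{2m}\sum_{j=1}^mf_{t,j}.
\]
\end{itemize}
Mix these forecasts over $(\gamma,\beta)$ and search by bisection. If $m=\infty$, the algorithm draws $n^2$ samples from $\pred_t$ itself and proceeds in the same way.

\subsection{Analysis for Sampled Predictions}

\begin{theorem}\label{thm:samples}
For every $m\in\{1,2,\dots,\infty\}$ and every stochastic instance with $T\ge n$,
\[
\frac1T\sum_t\E C_t\le H+\frac1T\sum_t\E\log\bigl(1+\lambda_m(p_t(x_t))\bigr)+O(1).
\]
\end{theorem}

\begin{proof}
First let $m<\infty$. Choose $\gamma$ and $S\le n\le T$ as in the proof of Theorem~\ref{thm:main}. Let $\beta$ be the smallest available width that is at least $\eta$, so that $\beta\le1+2\eta$. Since $\E|I_{t,j}|\le3\beta$, Lemma~\ref{lem:weight} gives
\begin{equation}\label{eq:Zs}
\frac1m\sum_{t,j}\E Z_{t,j}\le S+5T.
\end{equation}

Let $\kappa_t$ be an optimal coupling of $p_t$ and $\pred_t$. For $p_t(x)>0$, let $d_t(x)=\sum_y\kappa_t(x,y)|x-y|/p_t(x)$ be the mean distance that the mass at $x$ travels. Then $\sum_t\E d_t(x_t)=\eta T\le\beta T$. As in~\cite[Lemma~6]{Dong}, Jensen's inequality gives
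\[
\nu_t(x):=\Pr[x\in I_{t,j}]=\sum_y\pred_t(y)e^{-|x-y|/\beta}\ge\sum_y\kappa_t(x,y)e^{-|x-y|/\beta}\ge p_t(x)e^{-d_t(x)/\beta}.
\]

Apply Lemma~\ref{lem:progress} with $\pi_{t,j}=p_t$. It gives $\sum_{t,j}\Delta_{t,j}\le\gamma(S+2T)$. The radii $r_{t,j}$ are independent of $I_{t,j}$ and of $x_t$, so
\[
\E\Delta_{t,j}\ge\frac12\E\sum_xp_t(x)\nu_t(x)r_{t,j}(x)=\frac12\E\bigl[\nu_t(x_t)r_{t,j}(x_t)\bigr].
\]
Thus the variables $a_{t,j}=\nu_t(x_t)r_{t,j}(x_t)/g$ satisfy
\begin{equation}\label{eq:as}
\frac1m\sum_{t,j}\E a_{t,j}\le2S+4T.
\end{equation}

Fix $t$, write $u=p_t(x_t)$, and let $A_{t,j}=(1+a_{t,j})e^{d_t(x_t)/\beta}\ge1$. Then $r_{t,j}(x_t)\le A_{t,j}\,g/u$. If $u\ge1/n$, this and~\eqref{eq:gamma} give
\begin{equation}\label{eq:fs}
\frac1{f_{t,j}(x_t)}\le Z_{t,j}A_{t,j}^2\,\frac1u\Bigl(\beta+\frac gu\Bigr)\le2Z_{t,j}A_{t,j}^2\,\frac1u\Bigl(1+\eta+\frac\delta{mu}\Bigr).
\end{equation}
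Let $E_t'=\frac1m\sum_j\bigl(\log(1+Z_{t,j})+2\log A_{t,j}\bigr)\ge0$. By concavity of the logarithm,
\[
\log\frac1{q_t^{\gamma,\beta}(x_t)}\le\log\frac1u+\log\Bigl(1+\eta+\frac\delta{mu}\Bigr)+2+E_t' .
\]
This also holds for $u<1/n$, because $q_t^{\gamma,\beta}\ge1/(4n)$. A second bound follows from~\eqref{eq:round} and $q_t^{\gamma,\beta}\ge q_t^\gamma/2$. Taking the better of the two,
\[
\log\frac1{q_t^{\gamma,\beta}(x_t)}\le\log\frac1u+\log\bigl(1+\lambda_m(u)\bigr)+3+E_t+E_t' .
\]
We have $\sum_tE_t=O(T)$ by~\eqref{eq:overhead}. We have $\sum_t\E E_t'=O(T)$ by~\eqref{eq:Zs}, \eqref{eq:as} and $\log(1+z)\le2z$. Mixing adds $\log O(\log^2n)=O(T)$, and bisection adds $T$. This proves the theorem for finite $m$.

For $m=\infty$, use $1+\lambda_{n^2}(u)\le(1+\lambda_\infty(u))(1+\delta/(n^2u))$. By Jensen's inequality, $\E\log\bigl(1+\delta/(n^2p_t(x_t))\bigr)\le\log(1+\delta/n)\le1$.
\end{proof}

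\subsection{Bits of Advice}

Could a cleverer summary of the distribution do better than samples? Consider an \emph{advisor} that knows $p_1,\dots,p_T$ but not the targets, and that shares random bits with the algorithm. An algorithm has \emph{$b$ bits of advice per search} if the advisor sends it, in advance, a prefix-free message of expected length at most $bT$.

\begin{theorem}\label{thm:bits}
Let $b\ge1$.
\begin{enumerate}
\item There is an algorithm with $b$ bits of advice per search that satisfies, on every stochastic instance with $T\ge n$,
\[
\frac1T\sum_t\E C_t\le H+\frac1T\sum_t\E\log\Bigl(1+\frac{\delta}{b\,p_t(x_t)}\Bigr)+O(1).
\]
\item Let $k\ge b$, $\delta>0$, $n\ge k(1+k\delta)$ and $T\ge k$. Every algorithm with $b$ bits of advice per search has expected cost per search at least $\log k+\log(1+k\delta/b)-O(1)$ on some stochastic instance with drift at most $\delta$ in which every $p_t$ is uniform on $k$ keys.
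\end{enumerate}
\end{theorem}

The idea of the upper bound is that a tracker needs a sample only up to its current radius. A sample blurred at that scale is close to the tracker's own forecast, and so it costs $O(1)$ amortized bits to transmit. The proof is in Appendix~\ref{app}.

\section{Conclusion}

When the distribution of targets drifts in earth mover's distance, an algorithm with no predictions can match one that is told the previous distribution, except that it pays the entropy twice. This loss is unavoidable, and each doubling of the size of the prediction recovers one comparison of it.

Our bounds involve the logarithm of the average drift, and predictions can be worth more when the drift comes in rare large bursts. It would be interesting to quantify this, and to settle the regime $\eta<\delta$, which Theorem~\ref{thm:lower} leaves open. We have also counted only comparisons. A direct implementation of Section~\ref{sec:alg} takes $O(n\log n)$ arithmetic operations per search, and we do not know whether the optimal number of comparisons can be achieved in time proportional to that number.

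\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
We use the tracker from the proof of Theorem~\ref{thm:main}, for which now $\delta\le\gamma\le2\delta$. Fix $t$, let $\rho=r_t(x_t)$, and let $F(z)=\sum_yp_t(y)\max\{z-|x_t-y|,0\}$. A key at distance $d$ from $x_t$ has radius at least $\rho-d$ before the halving and at most $\rho/2+d$ after it. Hence $\Delta_t\ge2F(\rho/4)$. The function $F$ is convex, with $F(0)=0$ and $F(\sigma_t)=\delta$, so
\[
\rho/4\le\sigma_t\max\{1,F(\rho/4)/\delta\}\le\sigma_t(1+\Delta_t/\delta).
\]
It follows that $1/f_t(x_t)\le16Z_t(1+\Delta_t/\delta)^2\sigma_t(\sigma_t+1)/\delta$. By Lemmas~\ref{lem:weight} and~\ref{lem:progress}, both $\sum_tZ_t$ and $\sum_t\Delta_t/\delta$ are $O(T+n)$. Taking logarithms and summing proves the bound.

If $p_t$ is uniform on an interval of $\ell$ keys containing $x_t$, then for $0\le z\le\ell$,
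\[
F(z)\ge\frac1\ell\sum_{d=0}^{\ell-1}\max\{z-d,0\}\ge\frac{z(z+1)}{2\ell}.
\]
For $\ell\ge2\delta$ this gives $\sigma_t\le\ell$, and then $\sigma_t(\sigma_t+1)/\delta\le2\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bst}]
By~\cite[Theorem~1.1]{CQW}, the total cost is $O(T+\mathrm{UB})$. Here $\mathrm{UB}$ is the unified bound, which satisfies
\[
\mathrm{UB}\le\log(n+2)+\sum_{t\ge2}\min_{s<t}\log\bigl(1+(t-s)+|x_t-x_s|\bigr).
\]
For the analysis only, run a tracker with $g=1+\delta$, $\beta=1$, $R=n$ and $I_t=\{x_t\}$. By induction on $t$, we have $r_t(x)\ge\min\{n,\min_{s<t}(t-s+|x-x_s|)\}$. For $t\ge2$ the inner minimum is at most $n$, as $s=t-1$ shows. Also $r_1\ge n+1$. Therefore
\[
\mathrm{UB}\le\sum_t\log\bigl(1+r_t(x_t)\bigr)\le\sum_t\log\frac1{p_t(x_t)}+\sum_t\log\bigl(1+p_t(x_t)r_t(x_t)\bigr).
\]
By Lemma~\ref{lem:progress} and Jensen's inequality, the last sum is at most $T\log(3+4\delta+2n/T)=O(n+T\log(2+\delta))$.
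\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}, part 1]
We use the rejection sampling lemma of Harsha, Jain, McAllester and Radhakrishnan~\cite{HJMR}. Suppose that two parties share random bits and both know a positive distribution $Q$ on a finite set, and that the sender also knows a distribution $P$. The lemma says that the sender can convey an exact sample from $P$ by a prefix-free message of expected length at most $\mathrm{KL}(P\|Q)+2\log(\mathrm{KL}(P\|Q)+1)+O(1)$.

Let $m\ge1$ be an integer to be chosen below. Take $\gamma$ and $S\le n\le T$ as in the proof of Theorem~\ref{thm:main}. The advisor sends $\gamma$, and both parties simulate a tracker with $g=\gamma/m$, $\beta=1$ and $R=\sqrt{n\gamma}$. It makes $m$ steps before each round, and each step halves at a single key that the advisor conveys. Its radii never exceed $6n$. Indeed, $\gamma\le2n$ gives $R+g\le4n$, and a halving followed by a growth turns an upper bound $M$ into $M/2+3n$.

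\emph{One step.} Consider a step for round $t$, and drop the indices from $p_t$, $r$, $w$, $Z$ and $f$. Let $B(x)=\{y\in[n]:|x-y|\le r(x)/6\}$. Since $r(x)\le6n$, we have $|B(x)|\ge\max\{1,r(x)/6\}\ge(r(x)+1)/7$. Every $y\in B(x)$ has $r(y)\le\frac76r(x)$. Hence
\[
w(B(x))\ge\frac{r(x)+1}7\cdot\frac{36}{49}\cdot\frac g{r(x)(r(x)+1)}\ge\frac g{10\,r(x)} .
\]
Halving at a key $y\in B(x)$ leaves $x$ with radius at most $\frac7{12}r(x)+\frac16r(x)=\frac34r(x)$. So the quantity $\Delta$ of Lemma~\ref{lem:progress}, when we halve at $y$, satisfies
\begin{equation}\label{eq:deltay}
\Delta(y)\ge\frac14\sum_{x:\,y\in B(x)}p(x)r(x).
\end{equation}
Let $P$ be the law of a key $y$ obtained by drawing $x\sim p$ and then drawing $y\in B(x)$ with probability proportional to $w(y)$. The advisor conveys $y\sim P$, using $Q=f$. By the last two displays,
\[
\frac{P(y)}{f(y)}=Z\sum_{x:\,y\in B(x)}\frac{p(x)}{w(B(x))}\le\frac{40\,Z\,\Delta(y)}g .
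\]
Since $\log z\le z$, this gives $\mathrm{KL}(P\|f)\le6+Z+\E_{y\sim P}\Delta(y)/g$.

\emph{Length of the advice.} Over all $mT$ steps, Lemmas~\ref{lem:weight} and~\ref{lem:progress} give $\sum Z\le4mT$ and $\sum\Delta/g\le m(S+2T)\le3mT$. So the expected length of the advice, including $\gamma$, is at most $cmT$ for an absolute constant $c\ge1$. If $b<c$, we use no advice, and the claim follows from Theorem~\ref{thm:main}. Otherwise we take $m=\lfloor b/c\rfloor\ge b/(2c)$.

\emph{Cost of the searches.} The algorithm bisects on $\frac1{2n}+\frac1{2m}\sum_jf_{t,j}$. In each step, $y$ lies in $B(x)$ with probability at least $p(x)$. So~\eqref{eq:deltay} and the independence of $x_t$ from the radii give $\E\Delta_{t,j}\ge\frac14\E[p_t(x_t)r_{t,j}(x_t)]$. The variables $a_{t,j}=p_t(x_t)r_{t,j}(x_t)/g$ therefore satisfy $\frac1m\sum_{t,j}\E a_{t,j}\le12T$. For $u=p_t(x_t)\ge1/n$ we get, as in~\eqref{eq:fs},
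\[
\frac1{f_{t,j}(x_t)}\le2Z_{t,j}(1+a_{t,j})^2\,\frac1u\Bigl(1+\frac\delta{mu}\Bigr).
\]
For $u<1/n$, the uniform part of the forecast gives cost at most $\log(1/u)+2$. Taking logarithms, averaging over $j$ and summing over $t$, as in the proof of Theorem~\ref{thm:samples}, gives the claimed bound with $m$ in place of $b$. Replacing $m$ by $b$ changes it by at most $\log(2c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}, part 2]
Use the random instance from the proof of Theorem~\ref{thm:lower}, with $\mu$ uniform, with $\tau_i=k/b$ for all $i$, and with no predictions. Let $J$ be the common value of the $J_i$ and let $K=k4^J$. Then $\log K\ge\log k+\log(1+k\delta/b)-O(1)$. The proof of~\eqref{eq:entropy} without predictions uses only $\mu_i\tau_i\le1$, so the chain rule gives
\[
H(x_1,\dots,x_T)\ge T(\log K-4).
\]
We show that the advice $M$ lowers this entropy by at most $T$, by the argument behind Shearer's inequality~\cite{Shearer}. All entropies below are conditioned on the random bits of the algorithm, including the shared ones. These bits are independent of the instance and the targets.

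Let $Y=(Y_1,Y_2,\dots)$ list the digit draws in force during rounds $1,\dots,T$. They are independent and have two bits of entropy each. Let $\ell_a=2-H(Y_a\mid M,Y_1,\dots,Y_{a-1})\ge0$. Then $\sum_a\ell_a=I(Y;M)\le H(M)\le bT$.

The sequence of atoms to which the targets belong is independent of $(Y,M)$, and it determines the set $V$ of draws that occur in some target. The targets determine this sequence and $(Y_a)_{a\in V}$, and conversely. Hence $H(x_1,\dots,x_T)=T\log k+2\E|V|$. For every fixed set $V$, the chain rule gives $H((Y_a)_{a\in V}\mid M)\ge\sum_{a\in V}(2-\ell_a)$. A draw is in force for at most $k/b$ rounds, and its atom is requested with probability $1/k$ in each, so $\Pr[a\in V]\le1/b$. Thus
\[
H(x_1,\dots,x_T\mid M)\ge H(x_1,\dots,x_T)-\sum_a\Pr[a\in V]\,\ell_a\ge T(\log K-5).
\]
Finally, apply Lemma~\ref{lem:three} in each round, conditioned on $M$ and the earlier targets:
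\[
\sum_t\E C_t\ge2H(x_1,\dots,x_T\mid M)-T\log K-3T\ge T(\log K-13).
\]
Some fixed instance costs at least this average.
\end{proof}

\end{document}
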